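# On the admissible orders of the matrix Hankel transform and their application in two-sample testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hankel transform tests for $m\times m$ positive definite random matrices have been developed for orders $\nu>(m-2)/2$, although their Wishart weight exists for every $\nu>-1$. We ask how small the order can be. We prove that the Bessel function of matrix argument is bounded if and only if $\Re\nu\ge-\lfloor (m+1)^2/4\rfloor/(2m)$. The best previously known range was $\Re\nu\ge-1/2$. We also prove that the normalized function is bounded by 1 on the whole range $\nu>-1$, apart from a window of width at most $C^m/m!$, and that this width is sharp up to the value of $C$. As an application, the limit theorem for the two-sample test of Lukić and Milošević holds for all underlying distributions exactly when $\nu\ge-(m+1)/4$. From dimension three on, every order for which the test can be defined is admissible.

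## 1 Introduction

Positive definite random matrices arise as covariance estimates in finance and as diffusion tensors in imaging, and integral transforms offer a convenient way of comparing their distributions. Hadjicosta and Richards [6] used the Hankel transform to test goodness of fit to the Wishart distribution. Lukić and Milošević built on it a two-sample test [10] and a change-point test [11]. A univariate two-sample test of this type is due to Baringhaus and Kolbe [1].

The matrix tests rest on a bound for the Bessel function that goes back to Herz [7]. It comes with a restriction on the order that tightens as the dimension grows. For instance, the order $\nu=1$, used in [10] for $m=2,3$, is excluded once $m\ge4$. In the univariate case the picture is complete: for $\nu>-1$, the normalized Bessel function is bounded, and then bounded by 1, exactly when $\nu\ge-1/2$.

We first fix the notation. We write $X'$ for the transpose, $X>0$ for a symmetric positive definite matrix, and $\operatorname{etr}(X)=\exp(\operatorname{tr}X)$. Further, $\Gamma_m$ is the multivariate Gamma function, $C_\kappa$ are the zonal polynomials, and $[a]_\kappa=\prod_i(a-\frac{i-1}2)_{\kappa_i}$; see [12]. Throughout,
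$$a=\nu+\tfrac12(m+1).$$
The Bessel function of matrix argument,
$$A_\nu(X)=\sum_\kappa\frac{(-1)^{|\kappa|}C_\kappa(X)}{|\kappa|!\,\Gamma_m(a)[a]_\kappa},$$
is entire in $(\nu,X)$ and depends only on the eigenvalues of $X$. For $\Re\nu>-1$ we put
$$J_\nu(X)=\Gamma_m(a)A_\nu(X)={}_0F_1(a;-X),\qquad J_\nu(T,X)=\int_{\mathcal O(m)}J_\nu(HTH'X)\,dH .$$
A superscript, as in $J^{(m)}_\nu$, indicates the dimension when needed.

**Definition 1.** [6] The orthogonally invariant Hankel transform of order $\nu$ of a random matrix $X>0$ is $\tilde{\mathcal H}_{X,\nu}(T)=E\,J_\nu(T,X)$, $T>0$.

Since $J_\nu(I,X)=J_\nu(X)$, we have
$$M_m(\nu):=\sup_{T,X>0}|J_\nu(T,X)|=\sup_{X>0}|J_\nu(X)|\ge1 .$$
The transform exists for all distributions and all $T$ if and only if $M_m(\nu)<\infty$. The inequality used in [6, 10] is $M_m(\nu)=1$ for $\nu>(m-2)/2$. Rösler identified $J_\nu$ with a Dunkl-type Bessel function, which gives the best range known to us.

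**Theorem 1.** [15, 16] *If $\nu\ge-1/2$, then $M_m(\nu)=1$.*

Boundedness for complex $\nu$ with $\Re\nu\ge-1/2$ follows in the same way from [4]; see also [18]. For smaller orders, the estimates of Nakahama [13] allow polynomial growth. The recent decay estimates for Dunkl kernels in [2, 8] assume multiplicities with nonnegative real part, which here again means $\Re\nu\ge-1/2$.

The aim of this paper is to find out whether $-1/2$ is the true barrier. It is not, and the admissible range widens with the dimension, as Table 1 shows.

*Table 1: Admissible orders within the range $\nu>-1$.*

| $m$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| transform always exists | $\nu\ge-\frac12$ | $\nu\ge-\frac12$ | $\nu\ge-\frac23$ | $\nu\ge-\frac34$ | $\nu\ge-\frac9{10}$ | all |
| limit theorem always holds | $\nu\ge-\frac12$ | $\nu\ge-\frac34$ | all | all | all | all |

Section 2 recalls the test statistic. In Section 3 we determine when the Bessel function is bounded. Section 4 treats the inequality $|J_\nu|\le1$, which requires control of the constants as the dimension grows. The asymptotic properties of the test are established in Section 5.

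## 2 Test statistic

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent samples of positive definite matrices, and let $N=n_1+n_2$. The statistic of [10] is
$$I_{n_1,n_2}=\int_{T>0}\Big(\frac1{n_1}\sum_{j}J_\nu(T,X_j)-\frac1{n_2}\sum_{j}J_\nu(T,Y_j)\Big)^2dW(T),$$
where
$$dW(T)=\Gamma_m(a)^{-1}(\det T)^\nu\operatorname{etr}(-T)\,dT.$$
The weight $W$ is a probability measure exactly when $\nu>-1$. The statistic is evaluated through the identity [6, 10]
$$K_\nu(X,Y):=\int_{T>0}J_\nu(T,X)J_\nu(T,Y)\,dW(T)=\operatorname{etr}(-X-Y)J_\nu(-X,Y).\tag{1}$$
Theorem 2 below shows that $J_\nu$ grows at most polynomially, locally uniformly in $\nu$. Hence the statistic is finite for every $\nu>-1$, and (1) extends to that range by analytic continuation.

## 3 Boundedness of the Bessel function

Put $k=\nu+\frac12$ and $F(x)=A_\nu(x^2/4)$, where $x\in\mathbb C^m$ and $x^2=\operatorname{diag}(x_1^2,\dots,x_m^2)$. Let $\sigma_j$ change the sign of $x_j$, and let $s_{jl}$ exchange $x_j$ and $x_l$. The Dunkl operators
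$$D_j=\partial_j+k\,\frac{1-\sigma_j}{x_j}+\frac12\sum_{l\ne j}\Big(\frac{1-s_{jl}}{x_j-x_l}+\frac{1-\sigma_j\sigma_ls_{jl}}{x_j+x_l}\Big)$$
commute for every complex $k$ and are equivariant under signed permutations [5]. In the variables $x$, Muirhead's equations for ${}_0F_1$ [12, Section 7.5] read
$$D_j^2F=\partial_j^2F+\frac{2k}{x_j}\partial_jF+\sum_{l\ne j}\frac{x_j\partial_jF-x_l\partial_lF}{x_j^2-x_l^2}=-F.\tag{2}$$
For $\nu>-1$, the multiples of $F$ are the only entire solutions of (2) that are invariant under signed permutations.

For $S\subseteq[m]=\{1,\dots,m\}$ define
$$f_S=\prod_{j\in S}(-iD_j)F,\qquad \Phi=\sum_Sf_S=\prod_{j=1}^m(1-iD_j)F .$$
The function $f_S$ is odd in the variables indexed by $S$ and even in the others. Therefore $F(x)=2^{-m}\sum_\epsilon\Phi(\epsilon x)$, where $\epsilon\in\{\pm1\}^m$ acts coordinatewise.

The function $\Phi$ is symmetric and entire in $(\nu,x)$. By (2) it satisfies $D_j\Phi=i\Phi$, that is,
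$$\partial_j\Phi(x)=i\Phi(x)-k\,\frac{\Phi(x)-\Phi(\sigma_jx)}{x_j}-\frac12\sum_{l\ne j}\frac{\Phi(x)-\Phi(\sigma_j\sigma_lx)}{x_j+x_l}.\tag{3}$$
All the quotients here are entire. Multiplying by $x_j$, summing over $j$ and separating parities, we obtain
$$\sum_jx_j\partial_jf_S=i\sum_jx_jf_{S^j}-q_{|S|}f_S,\qquad q_p=p(m-p+2k),\tag{4}$$
where $S^j$ is the symmetric difference of $S$ and $\{j\}$.

We note two consequences of (4). Gronwall's inequality along complex rays shows that $F$ has exponential type. If $k\ge0$, comparing homogeneous parts shows that an entire solution of (3) is determined by its value at $0$.

First-order systems of this kind were used by Rösler and de Jeu [17]. The method of the next lemma is that of Clerc [3] and Langen [8]: we travel along increasingly singular directions and apply a Levinson transformation. In our case the decay rate depends on $\epsilon$. The point is that one sign vector, $\epsilon^*=(1,-1,1,\dots)$, is the slowest in every direction.

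Let $\mathcal C=\{x_1\ge\dots\ge x_m\ge0\}$ and
$$w_\epsilon(x)=\prod_j(1+x_j)^{\Re k}\prod_{j<l}\big(1+|\epsilon_jx_j+\epsilon_lx_l|\big)^{1/2}.$$
We write $w_*$ for $w_{\epsilon^*}$ and $w_+$ for $w_{(1,\dots,1)}$.

**Lemma 1.** *Fix $m$ and a compact set of complex orders. There is a constant $C$ such that, for all these orders, all $x\in\mathcal C$ and all $\epsilon$,*
$$|\Phi(\epsilon x)|\le \frac{C}{w_*(x)},\qquad|\Phi(-i\epsilon x)|\le \frac{Ce^{x_1+\dots+x_m}}{w_+(x)} .$$

*Proof.* Call $g_j=x_j-x_{j+1}$, with $x_{m+1}=0$, the gaps of $x$. Fix a large $L$. For $t\ge L$, let $x(t)$ be the point with gaps $\min(g_j,t)$. This path starts in a fixed compact set and reaches $x$. It consists of at most $m$ segments $t_0\le t\le t_1$, on each of which the velocity $v\in\mathcal C$ is constant, with gaps 0 or 1.

Let $\alpha$ be one of the linear forms $x_j$ or $x_j\pm x_l$, $j<l$. On a segment, $\alpha(x(t))=\alpha(v)t+b_\alpha$, where $\alpha(v)$ is a nonnegative integer and $0\le b_\alpha\le2mt_0$. If $\alpha(v)\neq0$, the logarithmic derivatives of $\alpha$ and of $1+\alpha$ along the path both equal $1/t+O(t_0/t^2)$. If $\alpha(v)=0$, the terms of (3) with denominator $\pm\alpha$ drop out of the derivative along $v$.

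Let $\zeta\in\{1,-i\}$ and $y_\epsilon(t)=\Phi(\zeta\epsilon x(t))$. By (3),
$$\dot y=\big(\Lambda+B/t+O(t_0/t^2)\big)y,\qquad\Lambda=\operatorname{diag}\big(i\zeta\langle\epsilon,v\rangle\big).$$
The matrix $B$ is constant, with diagonal entries $-\beta_\epsilon$, where
$$\beta_\epsilon=k\,\#\{j:v_j\ne0\}+\tfrac12\#\{j<l:\epsilon_jv_j+\epsilon_lv_l\ne0\}.$$
A nonzero off-diagonal entry of $B$ joins two indices whose entries in $\Lambda$ differ by $\pm2i\zeta\alpha(v)\ne0$. Hence there is a bounded matrix $P$ with $P\Lambda-\Lambda P=B-\operatorname{diag}B$. For large $L$, the substitution $y=(I+P/t)z$ is uniformly invertible and gives
$$\dot z=\big(\Lambda-\operatorname{diag}(\beta_\epsilon)/t+O(t_0/t^2)\big)z.\tag{5}$$
Consequently
$$\frac d{dt}\log\|z\|\le\max_\epsilon\Re\big(i\zeta\langle\epsilon,v\rangle-\beta_\epsilon/t\big)+O(t_0/t^2).$$

If $\zeta=1$, the maximum is attained at $\epsilon^*$. Indeed, the level sets of $v$ are intervals of indices, and alternating signs maximize the number of pairs with opposite signs in every interval.

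If $\zeta=-i$ and $L$ is large, the maximum is attained at $(1,\dots,1)$. Reversing a sign at which $v_j\neq0$ lowers $\langle\epsilon,v\rangle$ by at least 2, and the other signs play no role.

Finally, $\frac d{dt}\log w_\epsilon(x(t))=\Re\beta_\epsilon/t+O(t_0/t^2)$ and $\int_{t_0}^\infty t_0t^{-2}dt=1$. Integrating over the segments proves both bounds. ∎

We can now state the main result of this section.

**Theorem 2.** *Let*
$$\nu_m=-\frac1{2m}\Big\lfloor\frac{(m+1)^2}4\Big\rfloor .$$
*Locally uniformly in $\nu\in\mathbb C$,*
$$|A_\nu(X)|\le C\det(I+X)^{(\nu_m-\Re\nu)/2},\qquad X>0 .$$
*The function $A_\nu$ is bounded on the positive definite matrices if and only if $\Re\nu\ge\nu_m$.*

*Proof.* **The upper bound.** Keeping in $w_*$ only the pairs with $l-j$ even, we get
$$w_*(x)\ge\prod_j(1+x_j)^{\theta_j},\qquad\theta_j=\Re k+\tfrac12\big\lfloor\tfrac{m-j}2\big\rfloor.\tag{6}$$
The $\theta_j$ are nonincreasing, and their sum is $m\Re k+\frac12\lfloor(m-1)^2/4\rfloor=m(\Re\nu-\nu_m)$. Chebyshev's sum inequality gives $w_*(x)\ge\prod_j(1+x_j)^{\Re\nu-\nu_m}$. The bound now follows from Lemma 1.

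**A limit at infinity.** Let $R$ consist of the forms $x_j$, with weight $k_\alpha=k$, and the forms $x_j+(-1)^{l-j}x_l$, $j<l$, with weight $k_\alpha=\frac12$. For $x$ with all gaps at least 1, put
$$u_\epsilon(x)=e^{-i\langle\epsilon,x\rangle}\Phi(\epsilon x)\prod_{\alpha\in R}\alpha(x)^{k_\alpha}.$$
These functions are bounded, by Lemma 1.

Let all gaps of $x$ be at least $L\ge1$, and follow the path $x(t)$ from the previous proof. Its starting point $x(L)$ now does not depend on $x$. By (3), $\dot u_\epsilon=O(1/t)$ for every $\epsilon$, and
$$\dot u_{\epsilon^*}=\sum_{\alpha\in R}k_\alpha\frac{\alpha(v)}{\alpha(x(t))}\,e^{\pm2i\alpha(x(t))}\,u_{\epsilon^\alpha}.$$
Here $\epsilon^\alpha$ is $\epsilon^*$ with the signs reversed at the indices occurring in $\alpha$. One integration by parts on each segment gives $|u_{\epsilon^*}(x)-u_{\epsilon^*}(x(L))|\le C/L$. Thus $u_{\epsilon^*}$ has a limit $\ell(\nu)$ as the smallest gap tends to infinity. The convergence is locally uniform in $\nu$, so $\ell$ is entire.

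**The limit is not zero.** Suppose first that $k\geq0$. Let $x=(s,\hat x)$, with $\hat x$ in a bounded subset of $\mathbb C^{m-1}$ and $s\to\infty$. The derivation of (5) applies with $v=(1,0,\dots,0)$, with error $O(s^{-2})$, and with all $\beta_\epsilon$ equal to $a-\frac12$. Hence the limits
$$\Phi^\pm(\hat x)=\lim_{s\to\infty}s^{a-1/2}e^{\mp is}\Phi(\pm s,\hat x)$$
exist locally uniformly.

Passing to the limit in (3) for $j\ge2$, we see that $\Phi^\pm$ are entire solutions of (3) in $m-1$ variables. Therefore $\Phi^\pm=\gamma_m^\pm\Phi^{(m-1)}$ for some constants $\gamma_m^\pm$, where $\Phi^{(0)}=1$. To find them, take $\hat x=0$ and use the classical Bessel asymptotics:
$$\frac{\Phi(s,0)+\Phi(-s,0)}2=\frac{{}_0F_1(a;-s^2/4)}{\Gamma_m(a)}=\frac{\pi^{-m/2}(2/s)^{a-1/2}}{\Gamma_{m-1}(a-\frac12)}\Big(\cos\big(s-\tfrac\pi2(a-\tfrac12)\big)+o(1)\Big).$$
Since $\Phi^{(m-1)}(0)=1/\Gamma_{m-1}(a-\frac12)$, we obtain
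$$\gamma_m^\pm=\pi^{-m/2}\,2^{\nu+m/2}\,e^{\mp i\pi(\nu+m/2)/2}.$$
Sending $x_1,x_2,\dots$ to infinity one after another yields $\ell(\nu)=\gamma_m^+\gamma_{m-1}^-\gamma_{m-2}^+\cdots$. By analyticity this holds for all $\nu\in\mathbb C$, so $\ell$ never vanishes.

**Unboundedness.** Let $\Re\nu<\nu_m$. Fix the first $m-1$ gaps at a large value $L$, and let $x_m\to\infty$. Then $|u_{\epsilon^*}|\ge|\ell(\nu)|/2$, while the forms $x_j-x_l$ stay constant. Hence
$$|\Phi(\epsilon^*x)|\ge c\,x_m^{\,m(\nu_m-\Re\nu)}\to\infty .$$
Suppose $F$ were bounded on $\mathbb R^m$. Since it has exponential type, Bernstein's inequality would make all its derivatives bounded. Each $D_j$ preserves this property, because a divided difference is an average of a derivative over a segment. So $\Phi$ would be bounded, which is a contradiction. ∎

## 4 The inequality $|J_\nu|\le1$

The constants in Theorem 2 depend on $m$ in an uncontrolled way. We control them by splitting the argument into blocks of fixed size. Formulas like the next one go back to Herz [7], and we include a proof of the form that we need.

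**Lemma 2.** *Let $\Re\nu>-1$, $m=d+d'$ and $d\le d'$. Let $X_1$ and $X_2$ be diagonal matrices of sizes $d$ and $d'$. Then*
$$J^{(m)}_\nu(X_1\oplus X_2)=\frac1{Z(\nu)}\int J_\nu^{(d)}\big(X_1(I-V'V)\big)\,J_\nu^{(d')}\big(X_2(I-VV')\big)\det(I-V'V)^\nu\,dV .$$
*The integral is over the real $d'\times d$ matrices with $V'V<I$, and $Z(\nu)=\pi^{dd'/2}\,\Gamma_d(\nu+\frac{d+1}2)/\Gamma_d(a)$.*

*Proof.* Suppose first that $p=2a$ is an integer with $p\ge2m$. Let $U$ be uniformly distributed on the $p\times m$ matrices with orthonormal columns. For every real $p\times m$ matrix $G$,
$$E\operatorname{etr}(iG'U)={}_0F_1(p/2;-G'G/4)$$
[7; 12, Section 7.4]. Take $G$ diagonal, with $G'G/4=X_1\oplus X_2$. Write $U=(U_1,U_2)$, where $U_1$ has $d$ columns, and let $V$ consist of rows $d+1,\dots,m$ of $U_1$. The density of $V$ is $\det(I-V'V)^\nu/Z(\nu)$.

Given $U_1$, the frame $U_2$ is uniform in the orthogonal complement of $U_1$. Averaging over it gives the factor ${}_0F_1\big(\frac{p-d}2;-X_2(I-VV')\big)$. Given $V$, the other rows of $U_1$ form a matrix $\tilde U(I-V'V)^{1/2}$, where $\tilde U$ is a uniform frame in $\mathbb R^{p-d'}$. Averaging over it gives ${}_0F_1\big(\frac{p-d'}2;-X_1(I-V'V)\big)$. These are the two required factors.

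For general $\nu$, note that the law of $V$ is invariant under left and right rotations, and that $V'V$ has the matrix beta law with parameters $d'/2$ and $\nu+\frac{d+1}2$. Its moments
$$E\,C_\kappa(V'V)=C_\kappa(I)\,[d'/2]_\kappa/[a]_\kappa$$
are rational in $\nu$ [12, Section 7.2]. Thus the Taylor coefficients of both sides of the formula are rational functions of $\nu$. They agree at infinitely many points, and hence everywhere. ∎

In the rest of this section, $C$ denotes absolute constants, and $\Delta=\det(X/m)^{1/2}$.

**Lemma 3.** *If $m\ge1024$, $-\frac14\le\Re\nu\le1$ and $|\Im\nu|\le\frac14$, then*
$$|J_\nu(X)|\le C^m\min(1,\Delta^{-3}),\qquad X>0.$$

*Proof.* We have $|\Gamma_d(a)|\le\Gamma_d(\Re a)$. So, for fixed $d$, the ratio $Z(\Re\nu)/|Z(\nu)|$ is bounded uniformly in $m$. We may therefore take absolute values in Lemma 2 and integrate against the probability law of $V$ corresponding to $\Re\nu$, at the cost of a constant. Repeated use with $d=1$ gives $|J^{(m)}_\nu|\le C^m$ for all $m$.

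Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $X$. We prove by induction on $n$ that
$$|J_\nu^{(m)}(X)|\le C^m\prod_{j\le256n}(m/\lambda_j)^2\qquad\text{whenever }m\ge256n.\tag{7}$$
The case $n=0$ was just treated. For $n\ge1$, apply Lemma 2 with $d=128$, placing the largest eigenvalues in $X_1$. Put
$$Y_1=X_1^{1/2}(I-V'V)X_1^{1/2},\qquad Y_2=X_2^{1/2}(I-VV')X_2^{1/2}.$$

In dimension 128, the exponents in (6) are all positive, and they are at least 16 for $j\le64$. By Lemma 1,
$$|J_\nu^{(128)}(Y_1)|\le C\prod_{j\le64}\lambda_j(Y_1)^{-8}\le C\,(\lambda_1\cdots\lambda_{64}\det Q)^{-8},$$
where $Q$ is the leading $64\times64$ block of $I-V'V$. The second inequality holds because a principal minor is at most the product of the same number of largest eigenvalues.

The matrix $Q$ has the matrix beta law with parameters $b_0=\Re\nu+\frac{129}2$ and $d'/2$. Therefore
$$E\det Q^{-8}=\frac{\Gamma_{64}(b_0-8)\,\Gamma_{64}(\Re a)}{\Gamma_{64}(b_0)\,\Gamma_{64}(\Re a-8)}\le Cm^{8\cdot64},$$
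and so
$$E|J_\nu^{(128)}(Y_1)|\le C\prod_{j\le64}(m/\lambda_j)^8\le C\prod_{j\le256}(m/\lambda_j)^2.$$

The matrix $Y_2$ differs from $X_2$ by a matrix of rank at most 128. Hence $\lambda_j(Y_2)\ge\lambda_{j+256}$ for every $V$. The induction hypothesis, applied to $Y_2$, completes the proof of (7).

Now take $n=\lfloor m/256\rfloor$, so that $256n\ge3m/4$. If $\Delta\ge1$, then
$$\prod_{j\le256n}(\lambda_j/m)\ge\Delta^{2\cdot256n/m}\ge\Delta^{3/2},$$
and the lemma follows. ∎

From now on $\nu>-1$ is real. We multiply the functions $f_S$ by $\Gamma_m(a)$, so that $f_\emptyset=J_\nu(X)$ with $X=x^2/4$, and we write $f_S^\nu$ to display the order.

For real $x$, the first sum on the right of (4) acts as a skew-Hermitian matrix. Every solution $h=(h_S)$ of (4) therefore satisfies
$$t\frac d{dt}\sum_S|h_S(tx)|^2=-2\sum_Sq_{|S|}|h_S(tx)|^2 .\tag{8}$$
For $\nu\ge-\frac12$, all $q_p$ are nonnegative and (8) gives Theorem 1. This is de Jeu's argument [4]. For $-1<\nu<-\frac12$, exactly one coefficient is negative, namely $q_m$. The corresponding component can be computed, by a case of the shift principle for Bessel functions [14].

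**Lemma 4.** *With $\Pi=x_1\cdots x_m$, we have*
$$f_{[m]}^\nu=\frac{i^m\,\Pi}{(2\nu+2)_m}\,J_{\nu+1}(X).$$

*Proof.* Write $G=f_{[m]}=\Pi\tilde G$, where $\tilde G$ is entire and invariant under signed permutations. Then
$$D_jG=\Pi\Big(\partial_j+\frac{2k+1}{x_j}\Big)\tilde G .$$
This function is even in $x_j$. The reflections $s_{jl}$ and $\sigma_j\sigma_ls_{jl}$ take it to $D_lG$ and $-D_lG$, respectively. It follows that $\Pi^{-1}D_j^2G$ is the differential operator in (2), with $k+1$ in place of $k$, applied to $\tilde G$. By commutativity $D_j^2G=-G$, so $\tilde G$ is a multiple of $J_{\nu+1}(X)$.

To find the constant, let $c_p\prod_{j\in S}x_j$ be the lowest term of $f_S$, where $p=|S|$. Equation (4) gives $(p+q_p)c_p=ipc_{p-1}$, with $c_0=1$. Hence $c_m=i^m/(2\nu+2)_m$. ∎

Let $\delta_m$ be the infimum of those $\delta>0$ for which $M_m(\nu)=1$ for all $\nu\ge-1+\delta$.

**Theorem 3.** *We have $\delta_1=\delta_2=\frac12$, and $\delta_m<\frac12$ for every $m\ge3$. There is an absolute constant $C$ such that, for all $m$,*
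$$\frac{(2/e)^m}{8\,m!}\le\delta_m\le\frac{C^m}{m!}.$$

*Proof.* Put $\delta=\nu+1$. By Theorem 1 we need only consider $0<\delta<\frac12$.

**Fixed dimension.** For $m\le2$, the claim follows from Theorem 2. Let $m\ge3$, and suppose that $|J_\nu(X)|>1$ along a sequence of pairs $(\nu,X)$ with $\nu\to-\frac12$.

Since $\nu_m<-\frac12$, Theorem 2 shows that these matrices stay bounded. The expansion $J_\nu(X)=1-\operatorname{tr}X/a+O((\operatorname{tr}X)^2)$ shows that they stay away from $0$. A limit point $X\ne0$ then satisfies $|J_{-1/2}(X)|\ge1$. This contradicts (8), because $q_1=m-1>0$ and $f_{\{j\}}$ has lowest term $ix_j/(2a)$.

**The lower bound.** Let $T$ have density proportional to $(\det T)^{\nu+1}\operatorname{etr}(-T)$. Termwise integration and Kummer's relation [12, Chapter 7] give
$$E\,J_\nu(T)={}_1F_1(a+1;a;-I)=e^{-m}{}_1F_1(-1;a;I)=e^{-m}\sum_{j=0}^m\frac{(-1)^j\binom mj}{\prod_{r=1}^j(\delta+\frac{m-r}2)} .$$
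For $j<m$, the $j$th summand has modulus at most $m2^j/j!$. The last summand has modulus at least $2^{m-1}/(\delta\,m!)$. Thus
$$M_m(\nu)\ge e^{-m}\Big(\frac{2^{m-1}}{\delta\,m!}-me^2\Big),$$
which exceeds 1 when $\delta\le(2/e)^m/(8\,m!)$.

**Removing the pole.** For the upper bound we may assume that $m$ is large, since finitely many dimensions can be absorbed into $C$. Let all $x_j$ be positive. The functions
$$g_S=\Pi^{1-2\delta}f^{-\delta}_{[m]\setminus S}$$
form a second solution of (4) for the order $\nu$. Indeed, the order $-\delta$ corresponds to the parameter $-k$, we have $1-2\delta=-2k$, and $2km+(m-p)(p-2k)=q_p$. This solution tends to $0$ at the origin.

Put $b=(4m)^{m/2}$, so that $\Pi=b\Delta$ and $b^2\le(4e)^mm!$. Define
$$h=f-\frac{i^mb^{2\delta}}{(2\delta)_m}\,g\quad\text{if }\delta\le\tfrac14,\qquad h=f\quad\text{if }\delta>\tfrac14 .$$
We claim that
$$|J_\nu(X)-h_\emptyset|\le\frac{C^m}{\delta\,m!},\qquad|h_{[m]}|^2\le\frac{C^m}{m!}\min(\Delta,\Delta^{-1}).\tag{9}$$
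For $\delta>\frac14$, this is immediate from Lemmas 3 and 4. For $\delta\le\frac14$, Lemma 4 gives
$$J_\nu(X)-h_\emptyset=\frac{(-1)^mb^2\Delta^{2-2\delta}J_{1-\delta}(X)}{(2\delta)_m(2-2\delta)_m},\qquad h_{[m]}=\frac{i^mb}{(2\delta)_m}\Big(\Delta J_\delta(X)-\Delta^{1-2\delta}J_{-\delta}(X)\Big).$$
We have $(2\delta)_m\ge2\delta(m-1)!$ and $(2-2\delta)_m\ge m!$, so Lemma 3 yields the first bound in (9).

The bracket in $h_{[m]}$ is holomorphic in $\delta$ on the disc $|\delta|\le\frac14$ and vanishes at $\delta=0$. By Lemma 3, it is bounded on this disc by $C^m\min(\Delta^{1/2},\Delta^{-1/2})$. The Schwarz lemma supplies a further factor $4\delta$, which cancels the pole of $1/(2\delta)_m$. This proves the second bound.

Along a ray, $\Delta$ is proportional to $t^m$. Hence (9) shows that, if $\delta\ge C_0^m/m!$ with a large absolute constant $C_0$ and $m$ is large,
$$|J_\nu(X)-h_\emptyset|\le m^{-2},\qquad 2|q_m|\int_0^\infty|h_{[m]}(tx)|^2\,\frac{dt}t\le m^{-2}.\tag{10}$$
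We assume this condition on $\delta$ from now on.

**Small arguments.** Let $|x|\le1$ in the Euclidean norm, so that $s=\operatorname{tr}X\le\frac14$. The factors of $[a]_\kappa$ are $\delta+\frac{m-r}2+j-1$, where $(r,j)$ runs over the cells of $\kappa$.

If $n=|\kappa|\ge2$, two of these factors are at least $(m-2)/2$. The others are at least $\frac12$, except possibly one factor $\delta$. That factor occurs only when $n\ge m$, and then $n!\,\delta\ge1$. Thus $n!\,[a]_\kappa\ge2^{-n}(m-2)^2$.

Since $C_\kappa(X)\ge0$ and $\sum_{|\kappa|=n}C_\kappa(X)=s^n$, we obtain
$$|J_\nu(X)-1+s/a|\le8s^2/(m-2)^2 .$$
As $(m-1)/2\le a\le m/2$, it follows for large $m$ that
$$0\le J_\nu(X)\le1-s/m .\tag{11}$$

**Large arguments.** Let $x=\tau u$ with $|u|=1$ and $\tau\ge1$. By (10) and (11), $|1-h_\emptyset(u)|\ge\frac1{4m}-\frac1{m^2}$. By (4), $\frac d{dt}h_\emptyset(tu)=i\sum_ju_jh_{\{j\}}(tu)$. The Cauchy–Schwarz inequality therefore gives
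$$|1-h_\emptyset(u)|^2\le\frac12\int_0^1\sum_j|h_{\{j\}}(tu)|^2\,\frac{dt}t .$$
Now integrate (8) along the ray from $0$ to $\tau$. The sum of squares starts at 1, we have $q_1\ge m-2$, and $q_p\ge0$ for all $p<m$. Using (10) for the term $S=[m]$, we find that, for large $m$,
$$|h_\emptyset(x)|^2\le1-4(m-2)\Big(\frac1{4m}-\frac1{m^2}\Big)^2+\frac1{m^2}\le1-\frac1{5m}.$$
Hence $|J_\nu(X)|\le(1-\frac1{5m})^{1/2}+m^{-2}<1$. ∎

In particular, for each fixed $\nu>-1$, the inequality $|J_\nu(T,X)|\le1$ holds in all sufficiently large dimensions.

## 5 Asymptotic properties of the test

The statistic involves the Bessel function only through its norm in $L^2(W)$. It therefore tolerates smaller orders than the transform itself. In the next theorem the transform is understood as an expectation in $L^2(W)$, and $\|\cdot\|$ is the norm of that space.

**Theorem 4.** *Let $\nu>-1$.*

*(i) Suppose that $\nu\ge-(m+1)/4$, which is automatic for $m\ge3$. For arbitrary distributions of $X$ and $Y$,*
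$$I_{n_1,n_2}\to\|\tilde{\mathcal H}_{X,\nu}-\tilde{\mathcal H}_{Y,\nu}\|^2\quad\text{almost surely as }n_1,n_2\to\infty.$$
*The limit is zero if and only if the ordered eigenvalues of $X$ and $Y$ have the same joint distribution. In that case, if $n_1/N\to\eta\in(0,1)$, then*
$$\frac{n_1n_2}N\,I_{n_1,n_2}\xrightarrow{D}\|\mathcal Z\|^2,$$
*where $\mathcal Z$ is a centered Gaussian element of $L^2(W)$ with covariance kernel $\operatorname{Cov}(J_\nu(S,X),J_\nu(T,X))$.*

*(ii) Suppose that $\nu<-(m+1)/4$. There is a distribution with a density such that, when both samples are drawn from it,*
$$\liminf_{n\to\infty}P(I_{n,n}>1)\ge\tfrac12 .$$

*Proof.* Put $\xi(X)=J_\nu(\cdot,X)$. By (1), $\|\xi(X)\|^2=K_\nu(X,X)$.

(i) We have $w_+(x)\ge\prod_j(1+x_j)^{k+(m-j)/2}$. The exponents are nonincreasing, with average $\nu+(m+1)/4\ge0$. So $w_+\ge1$ by Chebyshev's sum inequality, and Lemma 1 gives
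$$J_\nu(-x^2/4)\le Ce^{x_1+\dots+x_m},\qquad x\in\mathcal C .$$
For orthogonal $H$, the eigenvalues of $HXH'X$ are the squared singular values of $X^{1/2}HX^{1/2}$. These singular values sum to at most $\operatorname{tr}X$. Hence
$$K_\nu(X,X)=\operatorname{etr}(-2X)\int_{\mathcal O(m)}J_\nu(-HXH'X)\,dH\le C .$$

Thus $\xi(X)$ is a bounded random element of $L^2(W)$, and it depends only on the eigenvalues of $X$. The two limits follow from the law of large numbers and the central limit theorem in Hilbert spaces [9], as in [10].

Expanding (1) in zonal polynomials, we get
$$\|\tilde{\mathcal H}_{X,\nu}-\tilde{\mathcal H}_{Y,\nu}\|^2=\sum_\kappa\frac{\big(E[\operatorname{etr}(-X)C_\kappa(X)]-E[\operatorname{etr}(-Y)C_\kappa(Y)]\big)^2}{[a]_\kappa\,|\kappa|!\,C_\kappa(I)} ,$$
and all denominators are positive. If the sum vanishes, the symmetrized eigenvalue laws, weighted by $e^{-\sum\lambda_j}$, have the same moments. These measures have exponential moments, so they coincide. The converse is clear.

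(ii) Here $m\le2$. As $s\to\infty$,
$${}_0F_1(\nu+1;s^2)\sim c\,e^{2s}s^{-\nu-1/2}.$$
For $m=1$, this shows that $K_\nu(s,s)\to\infty$. For $m=2$, apply Lemma 2 and restrict the positive integrand to $|V|\le s^{-1/2}$. This gives
$$K_\nu(sI,sI)\ge c\,s^{-2\nu-3/2}\to\infty .$$

In both cases we can choose a density that, for every $j\ge1$, gives mass at least $2^{-j}$ to the open set $\{K_\nu(X,X)>8^j\}$. The differences $\chi_r=\xi(X_r)-\xi(Y_r)$ are then independent and symmetric, and $P(\|\chi_r\|>n)\ge cn^{-2/3}$ for large $n$. By Lévy's inequality [9],
$$P(I_{n,n}>1)=P\Big(\Big\|\sum_{r\le n}\chi_r\Big\|>n\Big)\ge\frac12P\Big(\max_{r\le n}\|\chi_r\|>n\Big)\to\frac12 .\qquad∎$$

The null hypothesis in Theorem 4 is equality of the eigenvalue distributions. This is weaker than the relation $X\overset d=P'YP$ for a fixed orthogonal $P$, and Theorem 2 of [10] should be read in the weaker sense. For example, let $X$ be Wishart with a nonscalar scale matrix, and let $Y=HXH'$ with an independent Haar matrix $H$. The two transforms agree. However, $EY$ is scalar and $EX$ is not, so no fixed $P$ exists.

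## Conclusion

The order of the matrix Hankel transform need not grow with the dimension. We have found the exact range in which the Bessel function is bounded, and the exact range in which the two-sample limit theorem holds without assumptions on the data. These cover all Wishart weights from dimensions six and three, respectively.

The inequality $|J_\nu|\le1$ extends below $-1/2$ exactly when $m\ge3$, and its threshold lies at distance $\exp(-m\log m+O(m))$ from $-1$. We have not determined the exact value of this threshold for $m\ge3$, and the constant $C$ in Theorem 3 has not been optimized. The effect of small orders on the finite-sample power is left for a numerical study.
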